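\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Aff}{\mathcal A}
\newcommand{\Dbar}{\overline{D}}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\aff}{aff}

\title[The Depth of Convex Functions at Bounded Width]{The Depth Needed to Compute a Convex Piecewise Affine Function by ReLU Nets of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hanin showed that a maximum of $N$ affine functions on $[0,1]^d$ is computed exactly by a $\Relu$ net of width $d+1$ and depth $N$. We determine how far this depth can be lowered. For pieces in general position, one more neuron per layer divides it by a factor of order $d$: width $d+2$ and depth $16N/(d-1)+O_d(1)$ suffice. More generally, for every width $w\geq d+2$ and all large $N$, the least depth for almost every such function has order $dN/w^2$, with absolute constants. The same order governs exact computation in the worst case when $w\geq 2d$, and approximation to arbitrary accuracy in the worst case for all $w\geq d+2$. The main construction makes the neurons that carry the input do the computing as well, with different neurons at work on different parts of the cube.
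\end{abstract}

\maketitle

\section{Introduction}

A narrow neural net seems to have little room in which to compute. In the usual constructions, $d$ neurons of each layer copy the input forward, and the few that remain do all the work. This article asks how much depth is lost in that way. For a piecewise affine $f:[0,1]^d\to\R_+$, the quantity of interest is
\begin{equation}\label{E:D}
D_w(f):=\min\left\{L \,\middle|\, \text{a $\Relu$ net of width $w$ and depth $L$ computes $f$ exactly}\right\}.
\end{equation}
Hanin \cite[Theorem 2]{Ha} proved that $D_{d+1}(f)\leq N$ when $f$ is convex with $N$ affine pieces. His net stores the input and a running maximum, and it reads one piece per layer. Two questions follow.
\begin{enumerate}
\item[{\bf Q1.}] Can a net of width $d+O(1)$ read more than $O(1)$ pieces per layer?\medskip
\item[{\bf Q2.}] How does $D_w(f)$ depend jointly on $d$, $w$ and $N$?\medskip
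\end{enumerate}

Keeping $w-d$ running maxima gives depth about $N/(w-d)$, so one might expect depth $N/2$ at width $d+2$. The truth is much smaller when $d$ is large. We prove that, for $d\geq 2$ and almost every convex $f$ with $N$ pieces,
\begin{equation}\label{E:intro-narrow}
\frac{N}{d+5}\leq D_{d+2}(f)\leq \frac{16N}{d-1}+O_d(1).
\end{equation}
This answers Q1. For Q2, we show that these functions satisfy
\begin{equation}\label{E:intro-law}
D_w(f)\asymp \frac{dN}{w^2}\qquad\text{for every } w\geq d+2,
\end{equation}
with absolute implied constants, once $N$ exceeds a power of $w$ that depends only on $d$. The function has $(d+1)N$ coefficients and a layer has about $w^2$ weights. Thus \eqref{E:intro-law} says that a fixed fraction of all the weights can be put to use, even when the input fills all but two neurons of each layer.

The improvement carries over to a difference of convex functions with $N$ and $M$ pieces in general position. At the width $d+3$ used for these in \cite{Ha}, the depth $2(M+N)$ becomes $O((M+N)/d)+O_d(1)$.

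\section{Statement of Results}

We begin with notation. Write $Q=[0,1]^d$. As in \cite{Ha}, a $\Relu$ net of width $w$ and depth $L$ is a function
\[
\Relu\circ A_L\circ\cdots\circ\Relu\circ A_1,
\]
where $A_1:\R^d\to\R^w$, $A_2,\ldots,A_{L-1}:\R^w\to\R^w$ and $A_L:\R^w\to\R$ are affine, and $\Relu$ takes the positive part of each coordinate. There are no skip connections. Let $\Dbar_w(f)$ be the least $L$ for which $f$ is a uniform limit on $Q$ of nets of width $w$ and depth $L$. Clearly $\Dbar_w(f)\leq D_w(f)$.

Let $\Aff\cong\R^{d+1}$ be the space of affine functions on $\R^d$. For a finite nonempty $P\subset\Aff$, put
\[
g_P:=\max_{\ell\in P}\ell .
\]
We say that $P$ is in \emph{general position} if no hyperplane of $\Aff$ contains more than $d+1$ of its elements. Our main result is the following construction.

\begin{theorem}\label{T:upper}
For every $d\geq1$ there is a constant $K=K(d)$ such that the following holds for all $w\geq d+2$ and all $f:Q\to\R_+$.
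\begin{description}
\item[1. (Convex, general position)] If $f=g_P$, where $|P|=N$ and $P$ is in general position, then
\begin{equation}\label{E:upper}
D_w(f)\leq \frac{100(d+1)N}{w^2}+w^K .
\end{equation}
If $d\geq2$, then also
\begin{equation}\label{E:upper-narrow}
D_{d+2}(f)\leq\frac{16N}{d-1}+K.
\end{equation}
\item[2. (Convex, any position)] If $f=g_P$ with $|P|=N$, then \eqref{E:upper} holds whenever $w\geq2d$. With $\Dbar$ in place of $D$, both bounds of part 1 hold without this restriction on $w$.
\item[3. (Differences)] Let $f=g_P-g_{P'}$ with $|P|=N$ and $|P'|=M$. If $w\geq 2d$, or if each of $P,P'$ is in general position, then
\[
D_{w+1}(f)\leq\frac{100(d+1)(M+N)}{w^2}+2w^K.
\]
\end{description}
\end{theorem}

Taking $w=\lfloor N^{1/(K+2)}\rfloor$ in part 2 shows that, in any fixed dimension, every maximum of $N$ affine functions is computed exactly with $O_d(N^{1-1/(K+2)})$ neurons. Far fewer neurons than pieces are therefore needed.

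The proof has two ingredients. The first (Lemma \ref{L:batches}) sorts the pieces into batches of $r$ groups, so that each input needs at most one group from each batch. The choice of group is made by continuous gates, and each piece is stored only twice, whatever the dimension. The second (Lemma \ref{L:narrow}) processes $\lfloor d/2\rfloor$ groups at once at width $d+2$. The two extra neurons provide two checksums of the input, so that any consecutive pair of input neurons can be overwritten and later restored. Inputs that need the $j$-th group use the $j$-th pair as their workspace.

Our second result shows that the leading terms in Theorem \ref{T:upper} can be improved only by an absolute factor. Let $\mathcal U_N\subset\Aff^N$ be the set of tuples whose maximum is positive on $Q$ and in which each entry strictly exceeds all the others somewhere in $Q$. This set is open. It is nonempty, as one sees by taking tangent planes of $d+1+|x|^2$.

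\begin{theorem}\label{T:lower}
Let $f$ be the maximum of a tuple in $\mathcal U_N$ whose $(d+1)N$ coefficients are algebraically independent over $\mathbb Q$. Then, for every $w\geq d$,
\[
D_w(f)\geq\Dbar_w(f)\geq\frac{(d+1)N}{w(w+1)}.
\]
\end{theorem}

Lebesgue almost every tuple has algebraically independent coefficients, and such tuples are in general position. This gives \eqref{E:intro-narrow}, and it gives \eqref{E:intro-law} for $N\geq w^{K+2}$. Theorem \ref{T:lower} is a standard parameter count. What is new is that the count is attained.

Three limitations should be noted. Our $K$ is very large, so the results concern large $N$. At width exactly $d+1$, the depth for almost every $f$ lies between $N/(d+2)$ and $N$, and we do not close this gap. Finally, we do not know whether general position is needed for \emph{exact} computation when $d+2\leq w<2d$.

\section{Relation to Previous Work}

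We compare Theorem \ref{T:upper} with the closest results known to us.
\begin{enumerate}
\item Theorem 2 of Hanin \cite{Ha} is our starting point, and Lemma \ref{L:step} below extends his Lemma 3 to several active neurons. Hanin-Sellke \cite{HS} showed that width $d$ cannot approximate all convex functions, so $d+2$ is one more than the least possible width. The survey of DeVore-Hanin-Petrova \cite{DHP} gives further exact representations at fixed width.
\medskip
\item For $d=1$, Daubechies-DeVore-Foucart-Hanin-Petrova \cite[Theorem 3.1]{DDFHP} compute every linear spline with $N$ breakpoints at width $w\geq4$ and depth $O(1+N/w^2)$. Theorem \ref{T:upper} is a multivariate counterpart with the sharp dependence on $d$. We borrow their idea that functions with disjoint supports can share a neuron. They obtain disjointness from the ordering of the breakpoints. This is unavailable in general: when $d\geq3$, the regions of a convex piecewise affine function can be pairwise adjacent.
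\medskip
\item Arora-Basu-Mianjy-Mukherjee \cite{ABMM}, Chen-Garudadri-Rao \cite{CGR}, Brandenburg-Grillo-Hertrich \cite{BGH} and Zanotti \cite{Za} bound the size of exact representations when the width is free. Their neuron bounds are at least linear in the number of pieces. If the width is unrestricted, Brunck-Hertrich-Ruess-Stade-Yehudayoff \cite{BHRSY} recently showed that two hidden layers always suffice.
\medskip
\item Yarotsky \cite{Ya} and Shen-Yang-Zhang \cite{SYZ} obtain optimal approximation rates by bit extraction. Liu-Chen \cite{LC} reach such rates at width $d+O(1)$, and Vardi-Yehudai-Shamir \cite{VYS} approximate wide nets at width $d+O(1)$. These constructions encode finitely many bits, and their depth grows as the error tends to zero. Hence they do not bound $D_w$ or $\Dbar_w$.
\end{enumerate}

\section{Acknowledgements}

Several ideas below come from other subjects. Storing each item at both ends of an edge of a graph, and orienting the forest of requested edges, is the principle of cuckoo hashing \cite{PR} and of batch codes built from graphs of large girth \cite{IKOS,PSW}. We need a version that depends continuously on the request. The use of simplicial partitions comes from range searching \cite{Ma}. Borrowing occupied registers and restoring them afterwards is the theme of catalytic computation \cite{BCKLS}, and our two checksums are those of a Reed-Solomon code.

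\section{Proof of Theorem \ref{T:lower}}

Suppose that $f$ is a uniform limit of nets of width $w$ and depth $L$. Such a net has $p\leq Lw(w+1)$ parameters. For each piece of $f$, choose $d+1$ affinely independent rational points of $Q$ at which that piece is the largest. The values of $f$ at these $(d+1)N$ points are obtained from its coefficients by an invertible rational linear map, so they are algebraically independent.

Let $E:\R^p\to\R^{(d+1)N}$ send the parameters of a net to its values at the chosen points. Once we specify which neurons are active at each point, $E$ is a polynomial map with rational coefficients. If $p<(d+1)N$, the components of each of these finitely many polynomial maps satisfy a nontrivial polynomial relation over $\mathbb Q$. The product of the relations vanishes on the closure of the image of $E$. This closure contains the vector of values of $f$, a contradiction. Hence $Lw(w+1)\geq(d+1)N$. \qed

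\section{Proof of Theorem \ref{T:upper}}

We first describe what one layer can do. Let $\phi_1,\ldots,\phi_r$ be affine functions on $\R^w$, and let $v_1,\ldots,v_r\in\R^w$ satisfy
\begin{equation}\label{E:dual}
\partial_{v_i}\phi_j=\delta_{ij},
\end{equation}
where $\partial_v$ is the derivative along $v$. The \emph{step} with data $(\phi_j,v_j)_{j\leq r}$ is the map
\[
u\mapsto u+\sum_{j=1}^r\Relu(-\phi_j(u))\,v_j .
\]
A \emph{program} is a composition of steps and affine maps of $\R^w$, and its \emph{length} is the number of steps. We call the coordinates of $\R^w$ \emph{registers}.

\begin{lemma}\label{L:step}
Suppose that a program of length $L$, started at $(x,0,\ldots,0)$, leaves $f(x)\geq0$ in a fixed register for all $x\in Q$. Then $D_w(f)\leq L+1$.
\end{lemma}

\begin{proof}
The inputs to any given step form a compact set. Choose affine functions $\phi_{r+1},\ldots,\phi_w$ that are positive on this set and whose linear parts are a basis of the annihilator of $v_1,\ldots,v_r$. By \eqref{E:dual}, the map $\Phi=(\phi_1,\ldots,\phi_w)$ is invertible, and the step agrees on this set with $\Phi^{-1}\circ\Relu\circ\,\Phi$. Now merge consecutive affine maps. The $\Relu$ at the output has no effect because $f\geq0$.
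\end{proof}

For example, one step can replace several registers $y_i$ by $\max\{y_i,\lambda_i\}$, if the $\lambda_i$ are affine functions of the remaining registers.

Say that a continuous $\theta:Q\to\R$ has \emph{complexity} at most $m$ if there are affine functions $\lambda_1,\ldots,\lambda_m$ such that $\theta$ agrees with one of them at each point. Complexity is subadditive under maxima and minima, and submultiplicative under sums.

\begin{lemma}\label{L:add}
Let $\theta$ have complexity at most $m$. Given $d$ registers holding $x$ and one scratch register, a program of length at most $2m^{2d}$ adds $\theta(x)$ to any other chosen register. It changes nothing else except the scratch register.
\end{lemma}

\begin{proof}
The hyperplanes $\{\lambda_a=\lambda_b\}$ cut $Q$ into at most $m^{2d}$ cells. Both $\theta$ and $\sigma:=\sum_{a<b}|\lambda_a-\lambda_b|$ are affine on each cell. When $\theta$ switches from $\lambda_a$ to $\lambda_b$ along a segment, any drop in its slope is outweighed by the jump in the slope of $|\lambda_a-\lambda_b|$. So $\theta+\sigma$ and $\sigma$ are convex, and each is a maximum of at most $m^{2d}$ affine functions. Compute them in turn in the scratch register, adding the first to the chosen register and subtracting the second.
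\end{proof}

\subsection{Sorting the pieces into batches}

Let $P\subset\Aff$ be finite, with $d':=\dim\aff P\geq2$. Fix $\ell_0\in P$ and a basis $\xi=(\xi_1,\ldots,\xi_{d'})$ of the span of $P-\ell_0$. Each $\ell\in P$ is then
\[
\ell(x)=\ell_0(x)+\langle a_\ell,\xi(x)\rangle,\qquad a_\ell\in\R^{d'}.
\]
Put $\rho(x):=\|\xi(x)\|_\infty$. If $\aff P=\Aff$, we always take $\xi=(x_1,\ldots,x_d,1)$, so that $\rho=1$ on $Q$. In other cases $\rho$ may vanish, which happens exactly where all the pieces agree.

An \emph{$r$-batch} of size $T$ and complexity $m$ consists of nonempty sets $P_1,\ldots,P_r\subset P$ with at most $T$ elements each, together with functions $\theta_1,\ldots,\theta_r$ of complexity at most $m$ such that
\[
0\leq\theta_j\leq\rho,\qquad \theta_i\theta_j=0\quad(i\neq j).
\]
The batch \emph{serves} $x\in Q$ if, for some $j$, both $\theta_j(x)=\rho(x)$ and $g_{P_j}(x)=g_P(x)$. Call a finite set $P$ \emph{$n$-spread} if every proper affine subspace of $\aff P$ contains fewer than $|P|/n$ of its elements.

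\begin{lemma}\label{L:batches}
For all $d\geq1$ and $r\geq2$ there is an integer $2\leq n\leq r^{O_d(1)}$ with the following property. If $P$ is $n$-spread and $\dim\aff P\geq2$, then there is a family of $2n/r$ $r$-batches, each of size at most $2|P|/n+1$ and complexity $r^{O_d(1)}$, such that every $x\in Q$ is served by one of them.
\end{lemma}

The proof uses the following two published results.

\begin{proposition}[Matou\v{s}ek {\cite[Theorem 3.1]{Ma}}]\label{P:partition}
Let $X\subset\R^{k}$ be finite, $k\geq2$, and let $q$ be an integer with $2\leq q<|X|$. Then $X$ can be partitioned into groups $X_e$ with $q\leq|X_e|<2q$, each contained in a relatively open, possibly unbounded simplex $\Delta_e$, so that every hyperplane crosses $O_k((|X|/q)^{1-1/k})$ of the $\Delta_e$. Here a hyperplane crosses $\Delta_e$ if it meets $\Delta_e$ without containing it.
\end{proposition}

\begin{proposition}[Erd\H{o}s-Sachs \cite{ES}]\label{P:girth}
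For all $r,B\geq2$ there is an $r$-regular graph with at most $4r^B$ vertices and no cycle of length at most $B$.
\end{proposition}

\begin{proof}[Proof of Lemma \ref{L:batches}]
Set $B=(d+1)(d+3)$, and let $C=C(d)$ be a large constant. Disjoint copies of the graph in Proposition \ref{P:girth} give an $r$-regular graph $\Gamma$ with no cycle of length at most $B$ and with $n$ edges, where $Cr^B<n\leq(C+2r)r^B$. It has $2n/r$ vertices.

\smallskip\noindent\emph{Groups.} Apply Proposition \ref{P:partition} to $\{a_\ell\}\subset\R^{d'}$ with $q=\lceil|P|/n\rceil$. This is allowed because $P$ is $n$-spread, which forces $|P|>2n$. We get at most $n$ groups $X_e$, each with at most $2|P|/n+1$ elements. No hyperplane contains a group, again because $P$ is $n$-spread. Moving the facets of $\Delta_e$ slightly inward and intersecting with a large cube gives a polytope $\Pi_e$ with $O_d(1)$ vertices and $X_e\subset\Pi_e\subset\Delta_e$. Choose a point $b_e\in X_e$ in each group. For $\zeta\in\R^{d'}$ put
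\[
F(\zeta):=\max_e\,\langle b_e,\zeta\rangle,\qquad U_e(\zeta):=\max_{a\in\Pi_e}\,\langle a,\zeta\rangle .
\]
For $\zeta\neq0$, call $E(\zeta):=\{e \,|\, U_e(\zeta)\geq F(\zeta)\}$ a \emph{live set}. It contains the group of every $a_\ell$ that maximizes $\langle a_\ell,\zeta\rangle$.

If $e\in E(\zeta)$, then $\langle b_e,\zeta\rangle\leq F(\zeta)\leq U_e(\zeta)$, so the hyperplane $\{a\,|\,\langle a,\zeta\rangle=F(\zeta)\}$ crosses $\Delta_e$. Thus each live set has $O_d(n^{1-1/(d+1)})$ elements. Moreover, $E(\zeta)$ is determined by which of the $O_d(n)$ vertices of the $\Pi_e$ lie in a certain half-space. So there are $O_d(n^{d+1})$ live sets.

\smallskip\noindent\emph{Placing the groups on the graph.} Add dummy groups until there are $n$ groups in all. A dummy group consists of the piece $\ell_0$ and belongs to no live set. Match the groups with the edges of $\Gamma$ uniformly at random. There are at most $nr^B$ paths with $B$ edges. A given one lies in a given live set with probability $O_d(n^{-B/(d+1)})$. The probability that this happens for some path and some live set is therefore
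\[
O_d\big(nr^B\cdot n^{d+1}\cdot n^{-(d+3)}\big)=O_d(r^B/n),
\]
which is less than $1$ if $C$ is large. Fix a matching for which it does not happen, and identify groups with edges. Every cycle of $\Gamma$ contains a path with $B$ edges. Hence
\begin{equation}\label{E:forest}
\text{every live set is a forest whose paths have fewer than $B$ edges.}
\end{equation}

\smallskip\noindent\emph{Gates.} If a set $E'$ of non-dummy groups lies in no live set, then $\max_{e\in E'}(F-U_e)$ is positive on the unit sphere. By compactness and homogeneity, there is $\eta>0$ such that, for every $\zeta\neq0$, the set of non-dummy groups
\[
E_\eta(\zeta):=\{e\,|\,F(\zeta)-U_e(\zeta)\leq\eta\|\zeta\|_\infty\}
\]
lies in some live set. Give each non-dummy edge the weight
\[
\omega_e(x):=\rho(x)-\frac{B+1}{\eta}\Relu\big(F(\xi(x))-U_e(\xi(x))\big),
\]
and give each dummy edge the weight $-B\rho(x)$. For an edge $e$ at a vertex $v$, let $H_{v,e}(x)$ be the largest total weight of a path with at most $B$ edges that starts at $v$ along $e$. Define
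\[
H^*_{v,e}:=\max\Big\{0,\max_{e'\ni v,\ e'\neq e}H_{v,e'}\Big\},\qquad
\theta_{v,e}:=\min\big\{\rho,\Relu(H_{v,e}-H^*_{v,e})\big\}.
\]
For each $v$ and $x$, at most one $\theta_{v,e}(x)$ is nonzero. Each $\omega_e$ has complexity $O_d(n)$, and $H_{v,e}$ is a maximum of at most $r^B$ sums of at most $B$ weights. So $\theta_{v,e}$ has complexity $r^{O_d(1)}$. The $r$ groups at $v$, with their functions $\theta_{v,e}$, thus form a batch of the required kind.

It remains to show that every $x$ is served. If $\rho(x)=0$, every batch serves $x$. Otherwise let $e=\{v,v'\}$ be a non-dummy group containing a piece that is largest at $x$. Then $e\in E(\xi(x))$, so $\omega_e(x)=\rho(x)$. We claim that, at $x$,
\begin{equation}\label{E:height}
H_{v,e}\geq\rho+H^*_{v',e}.
\end{equation}
If $H^*_{v',e}=0$, use the path consisting of $e$ alone. If not, $H^*_{v',e}$ is the positive weight of a path that leaves $v'$ along an edge other than $e$. All edges weigh at most $\rho$, and those outside $E_\eta(\xi(x))$ weigh at most $-B\rho$. So this path lies in $E_\eta(\xi(x))$, as does $e$. By \eqref{E:forest}, prepending $e$ yields a path with fewer than $B$ edges, which proves \eqref{E:height}.

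Adding \eqref{E:height} to the same inequality with $v$ and $v'$ exchanged gives
\[
(H_{v,e}-H^*_{v,e})+(H_{v',e}-H^*_{v',e})\geq2\rho .
\]
Hence $\theta_{v,e}(x)=\rho(x)$ or $\theta_{v',e}(x)=\rho(x)$, and $x$ is served.
\end{proof}

\subsection{Processing a batch at width $d+2$}

The next lemma reads $r$ pieces in every two steps, with only two registers beyond those holding the input.

\begin{lemma}\label{L:narrow}
Let $\aff P=\Aff$ and $2r\leq d$, and consider an $r$-batch of size $T$ and complexity $m$. Suppose that $d+1$ of the registers of $\R^{d+2}$ hold $(x,y(x))$, where $y$ is continuous and $y\leq g_P$ on $Q$. Then a program of length $2T+O_{d,m}(1)$ replaces their contents by $(x,y'(x))$, where $y\leq y'\leq g_P$ on $Q$, and $y'=g_P$ at every point served by the batch.
\end{lemma}

\begin{proof}
Write the registers as $(z,t,\tau)\in\R^d\times\R\times\R$. Put $\bar x:=(x,0,0)$ and
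\[
u_0:=(0,1,1),\qquad u_k:=(-\vec e_k,1,k+1)\quad(1\leq k\leq2r),\qquad u_{2r+1}:=(0,1,2r+2),
\]
where $\vec e_k$ is the $k$-th standard basis vector of $\R^d$. For $1\leq j\leq r$, let $\pi_j:\R^{d+2}\to\R^d$ be the linear map with
\[
\pi_j\bar x=x,\qquad \pi_ju_{2j-1}=\pi_ju_{2j}=0 .
\]
It exists because the last two coordinates of $u_{2j-1}$ and $u_{2j}$ form a basis of $\R^2$.

List $P_j$ as $\ell_{j,1},\ldots,\ell_{j,T}$, with repetitions if needed. Apply the map $a\mapsto\frac12+\ep a$, for a small $\ep>0$, to $y$ and to all the pieces, and undo it at the end. We may then assume that $y$ and the pieces take values in $[0,1]$ on $Q$, and that
\begin{equation}\label{E:small}
|\partial_{u_k}(\ell_{j,s}\circ\pi_j)|\leq\tfrac12\qquad\text{for all } j,s,k.
\end{equation}
For $i\neq j$ put $\kappa_{j,s,i}:=1+\partial_{u_{2i}}(\ell_{j,s}\circ\pi_j)\geq\frac12$. Define affine functions on $\R^{d+2}$ by
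\begin{align*}
\phi_{j,s}&:=c_s+z_{2j-1}-\sum_{i\neq j}\kappa_{j,s,i}\,(z_{2i-1}+z_{2i}),\\
\psi_{j,s}&:=\phi_{j,s}+R-1-t-\ell_{j,s}\circ\pi_j .
\end{align*}
Here the constants $c_T,\ldots,c_1$, and then $R$, are chosen so large that
\begin{equation}\label{E:order}
R-2\geq\phi_{j,1}(\bar x)\geq\cdots\geq\phi_{j,T}(\bar x)\geq1\qquad(x\in Q,\ 1\leq j\leq r),
\end{equation}
and that $\ell_{j,s}\circ\pi_j\leq R-1$ on $Q\times[-2,0]\times[-1,0]$ for all $j,s$.

Two kinds of states will occur for an input $x$. A state is \emph{idle} if it equals $(x,t,\tau)$ with $-2\leq t\leq0$ and $\max\{t,-1\}\leq\tau\leq0$. It has \emph{type $j$} if it equals
\[
\bar x+\alpha u_{2j-1}+\beta u_{2j},\qquad \alpha,\beta\geq0,\quad t=\alpha+\beta\leq R-1 .
\]
To move between them, we use the steps $S_k$, $1\leq k\leq2r+1$, with the single datum $(\tau-(k+1)t,\ u_k-u_{k-1})$. Direct substitution gives three facts:
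\begin{enumerate}
\item[(a)] $S_k$ sends $\bar x+\alpha u_{k-1}+\beta u_k$ to $\bar x+(\alpha+\beta)u_k$ when $\alpha\geq0$;
\item[(b)] $S_k$ fixes $\bar x+\sum_{i\geq k}\alpha_iu_i$ when all $\alpha_i\geq0$;
\item[(c)] $S_k$ fixes every state with $t\leq0$ and $\tau\geq t$.
\end{enumerate}

\smallskip\noindent\emph{Loading.} Let $\theta:=\sum_j\theta_j\in[0,1]$. In $O_{d,m}(1)$ steps we bring every input to the following form:
\begin{equation}\label{E:loaded}
t=R\theta(x)-1-y(x),\quad\text{and the state is}\quad
\begin{cases}
\text{idle} & \text{if } t\leq0,\\
\bar x+tu_{2j-1} & \text{if } t>0,\ \theta_j(x)>0.
\end{cases}
\end{equation}
We treat $j=r,r-1,\ldots,1$ in turn. When $j$ is about to be treated, call $x$ \emph{finished} if $\theta_i(x)>0$ for some $i>j$. The inductive hypothesis is that finished inputs satisfy \eqref{E:loaded}, and that all other inputs are in the state $(x,-1-y(x),c)$ for a common level $c\in[-1,0)$. An affine map arranges this at the start, with $c=-1$.

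A continuous piecewise affine function on a convex domain is a maximum of minima of its affine pieces \cite{Ov}. Since $\theta_j\geq0$, it is therefore a maximum of functions
\[
b_I:=\Relu\Big(\min_{i\in I}\lambda_i\Big),\qquad \emptyset\neq I\subset\{1,\ldots,m\},
\]
where $\lambda_1,\ldots,\lambda_m$ are the pieces of $\theta_j$. Note that $\min\{b_I,b_{I'}\}=b_{I\cup I'}$. By inclusion-exclusion, $R\theta_j$ is a sum of at most $2^m$ terms $\mu b_I$, with $\mu\in\R$ and $b_I\leq\theta_j$ on $Q$.

To add one such term to $t$, choose $c<c'<c''<0$. Then choose $\ep>0$ so small that every $c'-\ep\lambda_i(z)$ lies in $[c,c'']$ for $z\in[-R,1]^d$, a cube containing all current values of $z$. Perform the following steps:
\begin{enumerate}
\item[(i)] $\tau\mapsto\max\{\tau,c'-\ep\lambda_i(z)\}$, for each $i\in I$;
\item[(ii)] the step with datum $(\tau-c',\ (0,\mu/\ep,1))$;
\item[(iii)] $\tau\mapsto\max\{\tau,c''\}$.
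\end{enumerate}
For an unfinished input, (i) sets $\tau=c'-\ep\min_{i\in I}\lambda_i(x)$, (ii) adds $\mu b_I(x)$ to $t$, and (iii) sets $\tau$ to the new common level $c''$. A finished input with $t>0$ has $\tau>0$ and does not move. A finished idle input has $z=x$ and $b_I(x)\leq\theta_j(x)=0$. Hence $\tau\geq c'$ after (i), step (ii) does nothing, and the state stays idle with the same $t$.

After adding all the terms, apply $\tau\mapsto\max\{\tau,t\}$. Only inputs with $\theta_j(x)>0$ can move. Their states are now idle if $t\leq0$, and equal to $\bar x+tu_0$ if $t>0$. Then apply $S_1,\ldots,S_{2j-1}$. By (a)--(c), this takes $\bar x+tu_0$ to $\bar x+tu_{2j-1}$ and fixes all the other states present. The induction is complete.

\smallskip\noindent\emph{Reading the pieces.} For $s=1,\ldots,T$, perform the two steps with data
\[
(\phi_{j,s},\ u_{2j}-u_{2j-1})_{j\leq r}\qquad\text{and then}\qquad(\psi_{j,s},\ -u_{2j})_{j\leq r}.
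\]
Let us check \eqref{E:dual}. The derivatives of $\phi_{j,s}$ along $u_{2j-1}$ and $u_{2j}$ are $-1$ and $0$. For $i\neq j$, its derivatives along $u_{2i-1}$ and $u_{2i}$ both equal $\kappa_{j,s,i}$. This settles the first step. It also gives $\partial_{u_{2j}}\psi_{j,s}=-1$ and, by the choice of $\kappa_{j,s,i}$, $\partial_{u_{2i}}\psi_{j,s}=0$. This settles the second.

Next, the $j$-th term of these steps vanishes on idle states and on states of type $i\neq j$. On idle states we have $\psi_{j,s}\geq\phi_{j,s}\geq1$ by the choice of $R$. On states of type $i\neq j$, \eqref{E:small} and \eqref{E:order} give
\[
\phi_{j,s}=\phi_{j,s}(\bar x)+\kappa_{j,s,i}\,t\geq1+t/2\geq\ell_{j,s}\circ\pi_j,
\qquad\text{so}\qquad\psi_{j,s}\geq R-1-t\geq0 .
\]

On a state of type $j$, we have $\phi_{j,s}=\phi_{j,s}(\bar x)-\alpha$ and $\ell_{j,s}\circ\pi_j=\ell_{j,s}(x)$. The first step therefore keeps $t$ fixed, the second keeps $\alpha$ fixed, and they act by
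\begin{equation}\label{E:round}
\alpha\mapsto\min\{\alpha,\phi_{j,s}(\bar x)\},\qquad
t\mapsto\min\big\{t,\ R-1-\ell_{j,s}(x)+[\phi_{j,s}(\bar x)-\alpha]\big\}.
\end{equation}
The bracket is nonnegative after the first step. So the second entry of the last minimum is at least $R-2\geq\alpha$. Thus $\beta=t-\alpha$ stays nonnegative, and the state keeps type $j$.

Let $y':=R\theta(x)-1-t$, with $t$ taken after the last of these steps. By \eqref{E:loaded} and \eqref{E:round}, and since $\theta\leq 1$, we have $y\leq y'\leq g_P$. Suppose now that $\theta_j(x)=1$. Then initially $\alpha=t\geq R-2$. By \eqref{E:order}, the bracket in \eqref{E:round} is zero for every $s$. Hence $y'(x)=\max\{y(x),g_{P_j}(x)\}$, and so $y'=g_P$ at served points.

\smallskip\noindent\emph{Unloading.} Apply $S_1,\ldots,S_{2r+1}$. By (a)--(c), idle states are fixed and every state of type $j$ becomes $\bar x+tu_{2r+1}$. In all cases $t$ is unchanged and $z=x$. Using $\tau$ as scratch, Lemma \ref{L:add} now turns $t$ into $y'=R\theta(x)-1-t$ in $O_{d,m}(1)$ steps.
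\end{proof}

\subsection{Processing a batch at large width}

With more room, each group can be given its own gated copy of $\xi$.

\begin{lemma}\label{L:wide}
Consider an $r$-batch for $P$ of size $T$ and complexity $m$, with $r\geq2$, and let $w\geq d+2+(d+1)r+p$. Suppose that $d+p$ of the registers of $\R^w$ hold $(x,y_1,\ldots,y_p)$. Then a program of length $\lceil T/p\rceil+(rm)^{O_d(1)}$ keeps $x$ and replaces each $y_i$ by some $y_i'$ with $y_i\leq y_i'\leq\max\{y_i,g_P\}$, in such a way that $\max_iy_i'\geq g_P$ at every served point.
\end{lemma}

\begin{proof}
Let $\Lambda:=\max_{\ell\in P}\|a_\ell\|_1$. Use Lemma \ref{L:add} to place in separate registers the functions
\[
\xi^{(j)}_k:=\max\{-2\theta_j,\min\{\xi_k,2\theta_j\}\}\quad(j\leq r,\ k\leq d'),
\qquad\gamma:=2\Lambda\big(\rho-\max_j\theta_j\big).
\]
For any tuple $(\ell_1,\ldots,\ell_r)\in P_1\times\cdots\times P_r$, the quantity
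\[
\chi:=\ell_0+\sum_{j=1}^r\langle a_{\ell_j},\xi^{(j)}\rangle-\gamma
\]
is an affine function of these registers and of $x$. Fix $x$, and let $j$ maximize $\theta_j(x)$, so that $\xi^{(i)}=0$ for $i\neq j$. If $\theta_j\geq\rho/2$, then $\xi^{(j)}=\xi$ and $\chi=\ell_j-\gamma$. If $\theta_j<\rho/2$, then $\chi\leq\ell_0+\Lambda\rho-\gamma\leq\ell_0$. Thus $\chi\leq g_P$ everywhere, and $\chi=\ell_j$ wherever $\theta_j=\rho$.

Choose $T$ tuples so that each element of each $P_j$ occurs in position $j$ of one of them. Process them $p$ at a time, using steps $y_i\mapsto\max\{y_i,\chi\}$ with a different tuple for each $i$.
\end{proof}

\subsection{Completing the proof}

In each case below we construct a program that computes $g_P(x)$ and retains $x$, and then apply Lemma \ref{L:step}. Running maxima are initialized to a piece of $P$. Since $w\geq3$, all terms $O_d(1)$ and $w^{O_d(1)}$ can be absorbed into $w^K$.

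We start with \eqref{E:upper-narrow}. For $d\leq3$, it suffices to read one piece per step. For $d\geq4$, let $r=\lfloor d/2\rfloor$ and take $n=O_d(1)$ from Lemma \ref{L:batches}. If $N\leq(d+1)n$, again read one piece per step. Otherwise general position implies that $\aff P=\Aff$ and that $P$ is $n$-spread. Applying Lemma \ref{L:narrow} to the batches of Lemma \ref{L:batches} in turn computes $g_P$ with length at most
\[
\frac{2n}{r}\Big(\frac{4N}{n}+O_d(1)\Big)\leq\frac{16N}{d-1}+O_d(1).
\]
This proves \eqref{E:upper-narrow}. It also proves \eqref{E:upper} for $d+2\leq w<2d$, since in that range $16/(d-1)\leq100(d+1)/w^2$.

Now let $P$ be arbitrary. If $2d\leq w<8(d+1)$, keep $w-d\geq w/2$ running maxima and merge them at the end. The length is at most $2N/w+w\leq16(d+1)N/w^2+w$.

If $w\geq8(d+1)$, set
\[
r=\Big\lfloor\frac{w}{4(d+1)}\Big\rfloor\geq2,\qquad p=\Big\lfloor\frac w2\Big\rfloor .
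\]
Then $d+2+(d+1)r+p\leq w$ and $rp\geq w^2/(24(d+1))$. Take $n$ from Lemma \ref{L:batches}. Every finite nonempty $X\subset\Aff$ has an $n$-spread subset with at least $|X|/n^{d+1}$ elements. Indeed, if a set is not $n$-spread, we can keep a fraction at least $1/n$ of it while lowering the dimension of its affine hull, and this can happen at most $d+1$ times. Removing such subsets one after another splits $P$ into at most $\lceil2n^{d+1}\log w\rceil=w^{O_d(1)}$ sets that are $n$-spread, and a remainder of at most $N/w^2$ pieces.

Read the remainder one piece per step. An $n$-spread set $X$ with $\dim\aff X\leq1$ costs at most two steps, because only its extreme points affect $g_X$. For any other $X$, Lemmas \ref{L:batches} and \ref{L:wide} incorporate $g_X$ into $\max_i y_i$ with length at most
\[
\frac{2n}{r}\Big(\frac{2|X|}{np}+w^{O_d(1)}\Big)\leq\frac{96(d+1)|X|}{w^2}+w^{O_d(1)} .
\]
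Summing over $X$ and merging $y_1,\ldots,y_p$ gives \eqref{E:upper}. We have now proved part 1, and the exact statement in part 2.

For the statement about $\Dbar$, perturb the pieces slightly so that they are in general position and their maximum is still nonnegative. The bounds of part 1 do not depend on the perturbation, so we may let it tend to zero.

Finally, for part 3, run the program for $g_P$ and copy the result to one additional register. Since $x$ was retained, we can then run the program for $g_{P'}$ and subtract. \qed

\end{document}
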